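# From Binary to Deterministic Prices: The Critical Trading Friction in Solar Renewable Energy Certificate Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical frictionless models, the price of a compliance certificate ends at zero or at the non-compliance penalty. In the mean-field model of Solar Renewable Energy Certificate (SREC) markets due to Shrivats, Firoozi and Jaimungal, trading is costly and the price is a deterministic constant. We ask how much friction it takes to pass from one outcome to the other. We consider a single compliance period with $N$ fully informed, price-taking firms. They have independent generation noise, quadratic costs, heterogeneous but uniformly comparable parameters, and trading costs of order $\gamma$. The requirements are such that the market without noise or friction clears strictly between zero and the penalty. We prove that, as $N\to\infty$ and $\gamma\to0$, the transition occurs at $\gamma\asymp1/N$. The terminal price is asymptotically binary if $N\gamma\to0$ and deterministic if $N\gamma\to\infty$. In between it has an explicit density, which depends on the market through only two numbers. These facts follow from a pathwise approximation that holds uniformly across the three regimes: the market prices certificates like a single frictionless firm whose penalty has been smoothed by a logarithmic barrier.

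## 1. Introduction

Tradable certificates are a common way to enforce environmental targets. In an SREC market, each regulated firm must deliver a prescribed number of certificates on a compliance date, and is fined for each one it lacks. Certificates come from solar generation or from trade with other firms. The distribution of their price on the compliance date determines the risk borne by any firm that still needs to buy, and the value of options expiring on that date.

The literature gives two very different descriptions of this distribution. In the frictionless cap-and-trade models of [19], [6] and [7], only the aggregate position matters. The terminal price equals the penalty if the market as a whole is short, and zero if it is long. In [19] the market is represented by a single planner, and in the risk-neutral case the price solves a Burgers-type equation. Intermediate terminal values appear in [5] and [4], where degenerate noise makes aggregate emissions hit the cap with positive probability. That mechanism is absent here.

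The second description is that of Shrivats, Firoozi and Jaimungal [20], who add a quadratic trading cost and pass to a mean-field game (MFG). Their price is the penalty times a weighted average of individual non-compliance probabilities, and in the mean-field limit it is constant. They point out the contrast with the frictionless literature and attribute it to trading costs. However, their price is constant for every positive trading cost, no matter how small. The limits of many firms and of small friction therefore do not commute, and neither limit tells us what happens in a market that is both large and liquid.

Later work has developed both sides. Fujii and Takahashi [12] construct finite-agent price-taking equilibria and prove their strong convergence to a mean-field limit, for a fixed trading cost and terminal costs with Lipschitz derivatives. The emission models of [1] and [9] include trading costs and become linear-quadratic by using a quadratic penalty. Small-cost expansions of equilibria with a fixed set of agents are obtained in [15] and [16]. Recently, [2] studied access and intermediation frictions and the premium they produce near the compliance date. We know of no earlier analysis of the joint limit under the piecewise linear penalty.

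In this work we carry out that analysis for the price-taking, full-information equilibrium of the market of [20], under the comparability conditions of Assumption 2.1. Take the penalty as the unit of money. Let $\zeta_i$, $\gamma_i$ and $\sigma_i$ be the generation cost, trading cost and volatility of firm $i$, and let $p\in(0,1)$ be the price in the absence of noise and friction. The relevant measure of friction is

$$\theta=\Big(\sum_i\frac1{\zeta_i}\Big)\,\frac{\sum_i\gamma_i\sigma_i^2}{\sum_i\sigma_i^2}.$$

It compares the trading cost of one typical firm with the generation cost of the entire market, so it is of order $N\gamma$. We show that the law of the terminal price is within Wasserstein distance $C(\gamma+1/N)^{1/7}$ of

$$\mu_{\theta,p}(ds)\ \propto\ \Big(\frac1{s^2}+\frac1{(1-s)^2}\Big)\,\big(s(1-s)\big)^{-\theta}\exp\Big(-\frac{\theta p}{s}-\frac{\theta(1-p)}{1-s}\Big)\,ds,\qquad 0<s<1. \tag{1.1}$$

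This family runs from the binary law at $\theta=0$ to the point mass at $p$ at $\theta=\infty$. We approximate the whole price path as well, and show that in the limit it moves only during a final window of length of order $1/N$. In the critical regime, the fraction of firms that fail to comply stays random as $N\to\infty$, although there is no common noise.

The proof brackets the equilibrium's total cost between two nearly equal bounds and then recovers the price from the small gap between them. It uses three classical tools: the equivalence of equilibrium and central planning (as in [6, 7]), the Cole–Hopf transform, and the identity between quadratic control cost and relative entropy [3, 11, 14]. In the lower bound we let a Lagrange multiplier depend on the future and pay the logarithm of the number of its possible values. This device is in the spirit of information relaxation [17] and of the selection-bias bounds of [18].

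Section 2 describes the market and Section 3 characterizes its equilibrium. Section 4 derives the effective penalty and proves the pathwise approximation. Section 5 treats the three regimes, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. The Model

### 2.1. Market Rules

There is one compliance period $[0,T]$ and there are $N$ firms. Let $W^1,\dots,W^N$ be independent Brownian motions with augmented filtration $(\mathcal F_t)$. Let $\mathbb H^2$ be the space of progressively measurable processes that are square integrable for $dt\otimes\mathbb P$. Firm $i$ chooses a generation rate $g^i\ge0$ and a trading rate $\Gamma^i$, both in $\mathbb H^2$, and holds

$$X^i_t=\xi_i+\int_0^t(g^i_u+\Gamma^i_u)\,du+\sigma_iW^i_t$$

certificates. Given a price process $S\in\mathbb H^2$, it minimizes

$$J^i=\mathbb E\Big[\int_0^T\Big(\frac{\zeta_i}2(g^i_t-h_i)^2+\frac{\gamma_i}2(\Gamma^i_t)^2+S_t\Gamma^i_t\Big)dt+(R_i-X^i_T)_+\Big].$$

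The initial inventory $\xi_i$, the baseline rate $h_i\ge0$ and the requirement $R_i$ are constants. A general penalty $P$ is reduced to $1$ by dividing $\zeta_i$, $\gamma_i$ and $S$ by $P$, which leaves $\theta$ unchanged.

An *equilibrium* consists of a price $S$ and optimal controls for all firms such that $\sum_i\Gamma^i=0$ a.e.

### 2.2. Aggregate Parameters and Assumptions

Table 1 collects the notation.

| Quantity | Definition | Description |
|---|---|---|
| $\Lambda$ | $\sum_i1/\zeta_i$ | Slope of aggregate supply |
| $p$ | $\sum_i(R_i-\xi_i-h_iT)/(\Lambda T)$ | Price without noise or friction |
| $\bar\sigma^2$ | $\sum_i\sigma_i^2$ | Aggregate variance rate |
| $\kappa$ | $\bar\sigma^2/\Lambda$ | Scale of the frictionless aggregate shortfall |
| $\beta_i$ | $\gamma_i\sigma_i^2$ | Scale of the shortfall of firm $i$ due to friction |
| $b$ | $\sum_i\beta_i$ | Weight of the barrier |
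| $\theta$ | $b/\kappa$ | Crossover parameter |
| $\omega_i$ | $\gamma_i^{-1}/\sum_j\gamma_j^{-1}$ | Weight of firm $i$ in the price |

*Table 1: Notation.*

**Assumption 2.1.** There are $K\ge2$ and $\gamma\in(0,1]$ such that $p\in[1/K,\,1-1/K]$ and, for every $i$,

$$\zeta_i,\ \sigma_i,\ \gamma_i/\gamma\in[1/K,K],\qquad |R_i-\xi_i-h_iT|\le K.$$

This assumption is in force throughout. The letters $C$ and $c$ denote positive constants that depend only on $K$ and $T$, and $\asymp$ means equality up to such constants. We set

$$\delta=\gamma+\frac1N,\qquad n=N\delta.$$

Then $\Lambda\asymp\bar\sigma^2\asymp N$, $\kappa\asymp1$, $b\asymp\theta\asymp N\gamma$, $n\asymp1+b$ and $n\ge1$.

**Remark 2.2.** The dynamics and costs are those of [20], with constant coefficients and deterministic initial inventories. We keep the exact penalty instead of regularizing it, and each firm may form its own sub-population. The equilibrium concept differs. In [20], a firm observes its own inventory and the price, and the mean-field strategies are studied as an $\epsilon$-Nash equilibrium. Here, as in [12], firms observe everything and take the price as given, and the equilibrium is exact.

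## 3. The Finite-Player Equilibrium

### 3.1. Existence and Uniqueness

The optimal controls have the form found in [20].

**Proposition 3.1 (Equilibrium).** *There is a unique equilibrium, up to null sets. With $Y^i_t=\mathbb P(X^i_T<R_i\mid\mathcal F_t)$, it satisfies*

$$g^i=h_i+\frac{Y^i}{\zeta_i},\qquad\Gamma^i=\frac{Y^i-S}{\gamma_i},\qquad S=\sum_i\omega_iY^i. \tag{3.1}$$

*Proof.* See Appendix A.1. ∎

We use continuous versions throughout. Thus $S$ is a $[0,1]$-valued martingale, and $S_T$ is the $\omega$-weighted fraction of firms that fail to comply.

### 3.2. The Total Cost

We centre the controls at the price $p$. Put $B^i=-W^i$ and

$$a^i=g^i-h_i-\frac p{\zeta_i},\qquad v^i=a^i+\Gamma^i,\qquad x^i_t=R_i-X^i_t-(T-t)\Big(h_i+\frac p{\zeta_i}\Big).$$

We call $x^i$ the shortfall of firm $i$. Let $D=\sum_ix^i$ and $V=\sum_iv^i$, and define a Brownian motion $B$ by $\bar\sigma B=\sum_i\sigma_iB^i$. Then

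$$dx^i_t=-v^i_t\,dt+\sigma_i\,dB^i_t,\quad |x^i_0|\le C,\qquad\quad dD_t=-V_t\,dt+\bar\sigma\,dB_t,\quad D_0=0. \tag{3.2}$$

For $s\in[0,1]$ let

$$\ell_s(x)=x_+-sx.$$

This function is nonnegative and $1$-Lipschitz. Write $|a|_\zeta^2=\sum_i\zeta_i(a^i)^2$, and define $|\cdot|_\gamma$ in the same way with the weights $\gamma_i$.

An *allocation* is a pair $(a,\Gamma)$ in $\mathbb H^2$ with $\sum_i\Gamma^i=0$. We impose no sign constraint on it. Since $\mathbb E\int_0^TV\,dt=-\mathbb ED_T$, its total cost $\sum_iJ^i$ equals $p^2\Lambda T/2$ plus

$$J(a,\Gamma)=\mathbb E\Big[\frac12\int_0^T\big(|a_t|_\zeta^2+|\Gamma_t|_\gamma^2\big)dt+\sum_i\ell_p(x^i_T)\Big].$$

From now on $(a,\Gamma)$, $v$ and $x$ refer to the equilibrium, and tildes mark a competitor. The next result converts information on costs into information on which firms comply.

**Proposition 3.2 (Excess Cost).** *For every allocation $(\tilde a,\tilde\Gamma)$,*

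$$J(\tilde a,\tilde\Gamma)-J(a,\Gamma)\ \ge\ \mathbb E\sum_i\ell_{Y^i_T}(\tilde x^i_T).$$

*Proof.* By (3.1), $\zeta_ia^i=Y^i-p$ and $\gamma_i\Gamma^i=Y^i-S$. By convexity and market clearing, the difference of the running costs is at least

$$\mathbb E\int_0^T\sum_i(Y^i_t-p)(\tilde v^i_t-v^i_t)\,dt=\mathbb E\sum_i(Y^i_T-p)(x^i_T-\tilde x^i_T),$$

where the equality uses the martingale property of $Y^i$. Now add the terminal costs and use $\ell_p(x^i_T)=(Y^i_T-p)x^i_T$. ∎

For small frictions, the clearing constraint can be eliminated. For any $\mathbb R^N$-valued $\tilde v\in\mathbb H^2$ define

$$J_0(\tilde v)=\mathbb E\Big[\frac12\int_0^T\Big(\frac{\tilde V_t^2}\Lambda+|\tilde v_t|_\gamma^2\Big)dt+\sum_i\ell_p(\tilde x^i_T)\Big],$$

and let $\rho=\max_i\sqrt{\gamma_i/\zeta_i}\le C\sqrt\delta$.

**Proposition 3.3 (Reduced Cost).** *Every allocation satisfies $J_0(\tilde a+\tilde\Gamma)\le(1+\rho)^2J(\tilde a,\tilde\Gamma)$. Conversely, every $\tilde v\in\mathbb H^2$ equals $\tilde a+\tilde\Gamma$ for some allocation with $J(\tilde a,\tilde\Gamma)\le(1+\rho)^2J_0(\tilde v)$.*

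*Proof.* For an allocation, the Cauchy–Schwarz inequality gives $|\tilde V|/\sqrt\Lambda\le|\tilde a|_\zeta$. Also $|\tilde v|_\gamma\le|\tilde\Gamma|_\gamma+\rho|\tilde a|_\zeta$.

For the converse take $\tilde a^i=\tilde V/(\Lambda\zeta_i)$ and $\tilde\Gamma=\tilde v-\tilde a$. Then $|\tilde a|_\zeta=|\tilde V|/\sqrt\Lambda$ and $|\tilde\Gamma|_\gamma\le|\tilde v|_\gamma+\rho|\tilde a|_\zeta$.

Both claims now follow from $y^2+(z+\rho y)^2\le(1+\rho)^2(y^2+z^2)$ and $\ell_p\ge0$. ∎

## 4. The Joint Limit of Many Firms and Small Frictions

### 4.1. The Effective Penalty

For $s\in(0,1)$ let

$$\varphi(s)=-\log\big(s(1-s)\big),\qquad m(s)=\varphi'(s)=\frac1{1-s}-\frac1s.$$

The function $m$ is an increasing bijection onto $\mathbb R$, with inverse

$$\psi(z)=\frac12+\frac{z}{4+2\sqrt{4+z^2}}.$$

To firm $i$ and a price $s$ we associate the asymmetric Laplace density

$$\nu_{i,s}(x)=\frac1{\alpha_i(s)}\,e^{-\ell_s(x)/\beta_i},\qquad\alpha_i(s)=\frac{\beta_i}{s(1-s)}.$$

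Direct integration gives

$$\int_0^\infty\nu_{i,s}\,dx=s,\qquad\int x\,\nu_{i,s}\,dx=\beta_im(s),\qquad\int x^2\nu_{i,s}\,dx\le2\alpha_i(s)^2. \tag{4.1}$$

The following picture motivates the definitions below. A firm that trades cheaply at price $s$ ends with a shortfall distributed roughly as $\nu_{i,s}$. If the aggregate shortfall is $D$, summing the means in (4.1) forces $D\approx b\,m(s)$, that is, $s\approx\psi(D/b)$. The market should therefore behave as if it faced a penalty with derivative $\psi(D/b)$. In other words, friction should replace

$$D_+=\sup_{0<s<1}sD\qquad\text{by}\qquad\max_{0<s<1}\big\{sD+b\log\big(s(1-s)\big)\big\}.$$

We use a centred version of this penalty. For $\lambda>0$ let

$$\Psi_\lambda(D)=\max_{0<s<1}\big\{(s-p)D-\lambda\big(\varphi(s)-\varphi(p)\big)\big\}. \tag{4.2}$$

The maximum is attained at $s=\psi(D/\lambda)$. The function $\Psi_\lambda$ is smooth, convex, nonnegative and $1$-Lipschitz, and

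$$\Psi_\lambda'(D)=\psi(D/\lambda)-p,\qquad c|D|-C\lambda\le\Psi_\lambda(D)\le\ell_p(D)+C\lambda. \tag{4.3}$$

For the lower bound take $s=p\pm1/(2K)$. For the upper bound use $\varphi\ge0$.

We record two further estimates. Since $\frac1{s(1-s)}=|m(s)|+\frac2{\max(s,1-s)}$ and $\beta_i/b\asymp1/N$,

$$\alpha_i\big(\psi(D/b)\big)\asymp\frac{b+|D|}N. \tag{4.4}$$

Next, $m'(s)\ge\frac12\big(s(1-s)\big)^{-2}$, so $0<\psi'(z)\le\min\{\frac18,\frac1{1+|z|}\}$. Treating the cases $|z-z'|\le(1+|z|)/2$ and $|z-z'|>(1+|z|)/2$ separately, we obtain

$$|\psi(z)-\psi(z')|\le\min\Big\{1,\frac{2|z-z'|}{1+|z|}\Big\}. \tag{4.5}$$

### 4.2. The Aggregate Market

Consider one firm with supply slope $\Lambda$, volatility $\bar\sigma$ and centred penalty $\Psi_b$. Apart from the penalty, this is a planner's problem of the type studied in [19]. Define

$$U(t,D)=-\kappa\log\mathbb E\exp\big(-\Psi_b(D+\bar\sigma B_{T-t})/\kappa\big),$$

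and let

$$dD^*_t=-V^*_t\,dt+\bar\sigma\,dB_t,\quad D^*_0=0,\qquad V^*_t=\Lambda\,\partial_DU(t,D^*_t),\qquad S^*_t=p+\partial_DU(t,D^*_t).$$

The driving noise $B$ is the aggregate noise (3.2) of the $N$-firm market.

**Proposition 4.1 (Aggregate Market).**

*(a) If $\tilde V\in\mathbb H^2$ and $\tilde D_t=\bar\sigma B_t-\int_0^t\tilde V_u\,du$, then*

$$\mathbb E\Big[\int_0^T\frac{\tilde V_t^2}{2\Lambda}\,dt+\Psi_b(\tilde D_T)\Big]\ge U(0,0),$$

*with equality for $\tilde V=V^*$.*

*(b) The process $S^*$ is a $[0,1]$-valued martingale with $S^*_T=\psi(D^*_T/b)$. The law of the path $D^*$ is that of $\bar\sigma B$ reweighted by $\exp\big((U(0,0)-\Psi_b(\bar\sigma B_T))/\kappa\big)$.*

*(c) We have $U(0,0)\le C(n+\log N)$ and $\|D^*_T\|_{L^2}\le Cn$. If $b\le1$ and $t\ge T/2$, the density of $D^*_t$ is bounded by $C$.*

*Proof.* See Appendix A.2. ∎

### 4.3. Matching Bounds for the Total Cost

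In this subsection and its proofs we assume $\delta\le\delta_0$, where $\delta_0=\delta_0(K,T)$ is small. Define

$$\mathcal V=U(0,0)+\sum_i\chi_i,\qquad\chi_i=\frac{\gamma_i(x^i_0)^2}{2T}+\frac{\beta_i}2\log(2\pi\sigma_i^2T)-\beta_i\log\beta_i-\beta_i\varphi(p).$$

We have $\chi_i\le C\gamma(1+\log(1/\gamma))\le C\delta\log(1/\delta)$ and $\log N=\log n+\log(1/\delta)$. Hence

$$U(0,0)\le Cn\log(1/\delta),\qquad\mathcal V\le Cn\log(1/\delta). \tag{4.6}$$

**Proposition 4.2 (Lower Bound).** *The equilibrium satisfies*

$$(1+C\delta)\,J_0(v)\ge\mathcal V-C\delta\log(1/\delta).$$

*Proof.* See Appendix A.3. ∎

For the upper bound we fix a target price shortly before the compliance date. Let

$$\tau=\delta^{5/3},\qquad t_0=T-\tau\ge T/2,\qquad s^\circ=\psi(D^*_{t_0}/b).$$

The window $[t_0,T]$ is long enough for each firm to reach its Laplace law cheaply. It is also so short that the aggregate barely moves. Indeed, $|V^*|\le\Lambda$ and $N\tau=n\delta^{2/3}$, so

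$$\|D^*_T-D^*_{t_0}\|_{L^2}\le C\big(N\tau+\sqrt{N\tau}\big)\le Cn\delta^{1/3}. \tag{4.7}$$

**Proposition 4.3 (A Nearly Optimal Control).** *There are $\tilde v\in\mathbb H^2$ and random variables $\hat x^1_T,\dots,\hat x^N_T$ such that:*

*(a) given $\mathcal F_{t_0}$, the $\hat x^i_T$ are independent with densities $\nu_{i,s^\circ}$;*

*(b) $\mathbb E\sum_i|\tilde x^i_T-\hat x^i_T|\le Cn\delta^{1/3}$;*

*(c) $J_0(\tilde v)\le\mathcal V+Cn\delta^{1/3}$.*

*Proof.* See Appendix A.4. ∎

Together with Proposition 3.2, these bounds show that most firms comply in equilibrium exactly when they comply in the explicit construction. This yields the following estimate.

**Proposition 4.4 (Non-Compliance Frequencies).** *Let $A\ge1$, and let $w_i\in[0,A/N]$ be deterministic weights with sum $1$. Then*

$$\mathbb E\Big|\sum_iw_iY^i_T-S^*_T\Big|\le CA\,\delta^{1/6}\log(1/\delta).$$

*Proof.* See Appendix A.5. ∎

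### 4.4. Equilibrium SREC Price

**Theorem 4.5 (Effective Price).** *Under Assumption 2.1, the equilibrium price satisfies*

$$\mathbb E\sup_{t\le T}|S_t-S^*_t|\le C\Big(\gamma+\frac1N\Big)^{1/7}.$$

*Moreover, for every nonempty deterministic set $I$ of firms,*

$$\mathbb E\Big|\frac{\#\{i\in I:X^i_T<R_i\}}{|I|}-S_T\Big|\le C\,\frac N{|I|}\Big(\gamma+\frac1N\Big)^{1/7}.$$

*Proof.* Both left-hand sides are at most $1$, so we may assume $\delta\le\delta_0$. Since $\omega_i\le K^2/N$, Proposition 4.4 gives

$$\mathbb E|S_T-S^*_T|\le\eta:=C\delta^{1/6}\log(1/\delta),$$

and $\eta\le1$ if $\delta_0$ is small. The martingale $S-S^*$ is bounded by $1$, so Doob's inequality yields

$$\mathbb E\sup_t|S_t-S^*_t|\le\int_0^1\min\{1,\eta/y\}\,dy=\eta\big(1+\log(1/\eta)\big)\le C\delta^{1/7}.$$

For the second claim, apply Proposition 4.4 also with $w_i=\mathbf 1_{i\in I}/|I|$ and use the triangle inequality. ∎

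The theorem requires no relation between $N$ and $\gamma$. Its second part says that, in a large and liquid market, all sub-populations of positive proportion have nearly the same realized non-compliance rate, whatever their costs and volatilities. That rate is the terminal price.

## 5. The Three Regimes

### 5.1. The Price on the Compliance Date

Let $Z$ be a random variable with density proportional to $e^{-\Psi_\theta}$.

**Proposition 5.1 (Crossover Law).** *The law of $\psi(Z/\theta)$ is the measure $\mu_{\theta,p}$ of (1.1). It has mean $p$ and variance at most $1/(8\theta)$. For every convex $f:[0,1]\to\mathbb R$, the integral $\int f\,d\mu_{\theta,p}$ is nonincreasing in $\theta$.*

*Proof.* Let $H(s)=\frac ps+\frac{1-p}{1-s}+\log(s(1-s))$. Then $H'(s)=(s-p)m'(s)$. Together with (4.3) and $\Psi_\theta(\theta m(p))=0$, this gives $\Psi_\theta(\theta m(s))=\theta(H(s)-H(p))$. Hence $\psi(Z/\theta)$ has density proportional to $m'e^{-\theta H}$, which is (1.1).

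Integration by parts gives $\mathbb E\Psi_\theta'(Z)=0$ and $\mathbb E\Psi'_\theta(Z)^2=\mathbb E\Psi_\theta''(Z)\le1/(8\theta)$. These are the claims about the mean and the variance.

Let $\theta'>\theta$. The ratio $d\mu_{\theta',p}/d\mu_{\theta,p}$ increases on $(0,p)$, decreases on $(p,1)$ and vanishes at both ends. It therefore exceeds $1$ exactly on an interval $(s_1,s_2)$. We apply the cut argument of [13]. Let $L$ be the affine function that agrees with $f$ at $s_1$ and $s_2$. Then $f-L\le0$ on $(s_1,s_2)$ and $f-L\ge0$ elsewhere. The two measures have the same mean, so

$$\int f\,d(\mu_{\theta',p}-\mu_{\theta,p})=\int(f-L)\,d(\mu_{\theta',p}-\mu_{\theta,p})\le0.\qquad∎$$

In the limit, therefore, more friction lowers the value of calls and puts expiring on the compliance date.

We write $\mathcal W_1$ for the Wasserstein distance of order one.

**Theorem 5.2 (Terminal Price).** *Under Assumption 2.1,*

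$$\mathcal W_1\big(\mathcal L(S_T),\mu_{\theta,p}\big)\le C\Big(\gamma+\frac1N\Big)^{1/7}.$$

*Proof.* By Theorem 4.5 it suffices to treat $S^*_T$, for $\delta\le\delta_0$. We have $S^*_T=\psi(Z^*/\theta)$ with $Z^*=D^*_T/\kappa$. Since $\Psi_b(\kappa z)=\kappa\Psi_\theta(z)$, Proposition 4.1(b) shows that $Z^*$ has density proportional to

$$\exp\big(-\Psi_\theta(z)-\varepsilon z^2/2\big),\qquad\varepsilon=\frac{\kappa^2}{\bar\sigma^2T}\le\frac CN.$$

By (4.3), the density of $Z$ is at most $Ce^{C\theta-c|z|}$, so $\mathbb EZ^2\le C(1+\theta)^2$. The total variation distance between the laws of $Z$ and $Z^*$ is therefore at most

$$1-\mathbb Ee^{-\varepsilon Z^2/2}\le C(1+\theta)^2/N\le C(1+\theta)\delta. \tag{5.1}$$

This settles the case $\theta\le\delta^{-1/2}$.

Suppose $\theta>\delta^{-1/2}$. Integration by parts gives

$$\mathbb E\big(\Psi_\theta'(Z^*)+\varepsilon Z^*\big)^2=\mathbb E\Psi''_\theta(Z^*)+\varepsilon\le C\delta^{1/2},$$

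and $\varepsilon\|Z^*\|_{L^2}\le C\delta$ by Proposition 4.1(c). Thus $\|S^*_T-p\|_{L^2}\le C\delta^{1/4}$. By Proposition 5.1, the same bound holds for $\psi(Z/\theta)-p$. ∎

**Corollary 5.3 (Transition at $\gamma\asymp1/N$).** *Consider a sequence of markets satisfying Assumption 2.1 with fixed $K$ and $T$, along which $N\to\infty$, $\gamma\to0$ and $p\to p_\infty$.*

*(i) If $N\gamma\to0$, then $S_T$ converges in law to a Bernoulli variable with mean $p_\infty$.*

*(ii) If $\theta\to\theta_\infty\in(0,\infty)$, then $S_T$ converges in law to $\mu_{\theta_\infty,p_\infty}$.*

*(iii) If $N\gamma\to\infty$, then $\sup_t|S_t-p_\infty|\to0$ in probability.*

*In each case, the non-compliance rate in any group containing at least a fixed positive proportion of the firms has the same limit law as $S_T$.*

*Proof.* We apply Theorem 5.2. In cases (i) and (ii), (4.3) dominates $e^{-\Psi_\theta(z)}$ by $Ce^{-c|z|}$, so we may pass to the limit in the law of $\psi(Z/\theta)$. This gives (ii). In case (i), $\Psi_\theta\to\ell_{p_\infty}$ pointwise and $\psi(z/\theta)\to\mathbf 1_{z>0}$ for $z\ne0$. The density proportional to $e^{-\ell_{p_\infty}}$ gives mass $p_\infty$ to $(0,\infty)$, which proves (i). Case (iii) follows from the variance bound of Proposition 5.1 and Doob's inequality. The last claim follows from Theorem 4.5. ∎

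### 5.2. When the Price Moves

The simulation of [20] shows a price that is nearly flat until late in the period. That simulation uses mean-field strategies and frictions of order one, so our results do not cover it. They do establish the same effect for the equilibrium of a large and liquid market. Let $t_*=\kappa/\Lambda\asymp1/N$.

**Proposition 5.4 (Terminal Layer).** *For $0<u\le T/t_*$,*

$$\mathbb E\sup_{t\le T-ut_*}|S_t-p|\le2u^{-1/2}+C\delta^{1/7}.$$

*In case (ii) of Corollary 5.3, the process $(S_{T-ut_*})_{u\ge0}$ converges in law, for the topology of locally uniform convergence, to*

$$u\longmapsto\mathbb E\big[\psi(Z/\theta_\infty)\,\big|\,Z+W_u\big].$$

*Here $Z$ has parameters $(\theta_\infty,p_\infty)$ and $W$ is an independent standard Brownian motion.*

*Proof.* See Appendix A.6. ∎

## 6. Conclusion

The binary price of frictionless models and the constant price of the mean-field model are the two ends of one explicit family. For a large market with small frictions, the position within this family is set by $\theta\asymp N\gamma$. The binary description thus requires individual trading costs that are small compared with $1/N$. At the critical scale, both the price and the non-compliance rate have the nondegenerate law (1.1).

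Several questions remain. We do not claim that the exponent $1/7$ is optimal. Our firms are price takers with full information, and we have not identified the critical scale for strategic firms or for the decentralized strategies of [20]. Common weather shocks and banking across periods are also outside our model.

## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

Drop the constraint $g^i\ge0$ and consider $\sum_iJ^i$ on the closed subspace $\{\sum_i\Gamma^i=0\}$. There it does not depend on $S$. It is continuous, strictly convex and coercive, so it has a unique minimizer.

The penalty term is a continuous convex function of $X_T\in L^2(\mathcal F_T)$, so the sum and chain rules for subdifferentials apply [10, Chapter I, §5]. They give random variables $\eta^i$ with

$$\mathbf 1_{X^i_T<R_i}\le\eta^i\le\mathbf 1_{X^i_T\le R_i}$$

such that, with $Y^i_t=\mathbb E[\eta^i\mid\mathcal F_t]$, we have $\zeta_i(g^i-h_i)=Y^i$ and $(Y^i-\gamma_i\Gamma^i)_i$ is orthogonal to all clearing trades. Orthogonality means that $Y^i-\gamma_i\Gamma^i$ is the same process $S$ for all $i$. Clearing then gives $S=\sum_i\omega_iY^i$.

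These controls are bounded, so $X^i_T$ has a density by Girsanov's theorem. Hence $\eta^i=\mathbf 1_{X^i_T<R_i}$ a.s., and $J^i$ is Gâteaux differentiable at these controls. Moreover $g^i\ge h_i\ge0$. The first two equations in (3.1) are the first-order conditions of the convex problem of firm $i$ at the price $S$. We have therefore found an equilibrium.

Conversely, take any equilibrium and sum the firms' optimality inequalities against the controls just constructed. The price terms cancel, so its controls also minimize $\sum_iJ^i$ and coincide with ours. The first-order condition for $\Gamma^i$ then identifies the price. ∎

### A.2. Proof of Proposition 4.1

The function $e^{-U/\kappa}$ solves the backward heat equation. Since $\kappa=\bar\sigma^2/\Lambda$, the Cole–Hopf transform [8] gives

$$\partial_tU+\frac{\bar\sigma^2}2\partial_D^2U-\frac\Lambda2(\partial_DU)^2=0,\qquad U(T,\cdot)=\Psi_b.$$

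The derivatives $\Psi_b'$ and $\Psi_b''$ are bounded, hence so are $\partial_DU$ and $\partial_D^2U$. In particular $D^*$ is well defined.

By Itô's formula, the expectation in (a) equals

$$U(0,0)+\frac1{2\Lambda}\,\mathbb E\int_0^T\big(\tilde V_t-\Lambda\,\partial_DU(t,\tilde D_t)\big)^2dt.$$

This proves (a).

Differentiating the equation in $D$ shows that $S^*$ is a bounded martingale, and (4.3) gives its terminal value. The drift of $D^*$ is $\bar\sigma^2\partial_D\log e^{-U/\kappa}$. Thus $D^*$ is the Doob transform of $\bar\sigma B$ by $e^{-U/\kappa}$, which proves (b).

On $[-1,1]$ the density of $\bar\sigma B_T$ is at least $cN^{-1/2}$, and $\Psi_b\le C(1+b)$. Therefore

$$e^{U(0,0)/\kappa}\le C\sqrt N\,e^{Cb},$$

which bounds $U(0,0)$. For $t\ge T/2$, the density of $D^*_t$ is that of $\bar\sigma B_t$ multiplied by $e^{(U(0,0)-U(t,D))/\kappa}$. It is thus at most $Ce^{Cb-U(t,D)/\kappa}$. As $U\ge0$, this is bounded by $C$ when $b\le1$. Finally, at $t=T$, (4.3) gives $\mathbb P(|D^*_T|>y)\le\min\{1,Ce^{Cb-cy}\}$. Hence $\|D^*_T\|_{L^2}\le C(1+b)$. ∎

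### A.3. Proof of Proposition 4.2

Let $G_i$ be the density of $\mathcal N(x^i_0,\sigma_i^2T)$. For deterministic $s\in(0,1)$ define

$$e_i(s)=\int_0^T\frac{v^i_t}{\sigma_i}\,dB^i_t-\int_0^T\frac{(v^i_t)^2}{2\sigma_i^2}\,dt+\log\frac{\nu_{i,s}(x^i_T)}{G_i(x^i_T)}.$$

The equilibrium control $v$ is bounded. For any set $I$ of firms, Girsanov's theorem removes the drifts of $(x^i)_{i\in I}$. Under the new measure their terminal values are independent with densities $G_i$. Consequently

$$\mathbb E\exp\Big(\sum_{i\in I}e_i(s)\Big)=1.$$

The map $q\mapsto\mathbb E\exp(\sum_iq_ie_i(s))$ is convex on $[0,1]^N$ and equals $1$ at every vertex, so it is at most $1$ on the whole cube. Take $q_i=\beta_i/\beta_{\max}$, where $\beta_{\max}=\max_i\beta_i$.

Now let $\bar s$ be any random variable with values in a finite set $\mathcal M\subset(0,1)$. By Jensen's inequality,

$$\mathbb E\sum_i\beta_ie_i(\bar s)\le\beta_{\max}\log\sum_{s\in\mathcal M}\mathbb E\exp\Big(\sum_iq_ie_i(s)\Big)\le\beta_{\max}\log|\mathcal M|. \tag{A.1}$$

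Using $\ell_s(x)=\ell_p(x)-(s-p)x$ and the definition of $\chi_i$, we compute

$$\begin{aligned}\beta_ie_i(s)={}&\gamma_i\sigma_i\int_0^Tv^i_t\,dB^i_t-\frac{\gamma_i}2\int_0^T(v^i_t)^2dt-\ell_p(x^i_T)+\chi_i\\&+(s-p)x^i_T-\beta_i\big(\varphi(s)-\varphi(p)\big)+\frac{\gamma_i}{2T}\big((x^i_T)^2-2x^i_0x^i_T\big).\end{aligned}$$

The stochastic integral does not involve $s$ and has mean zero. The last term is at least $-C\delta|x^i_T|$. Therefore (A.1) gives

$$\begin{aligned}\mathbb E\Big[\frac12\int_0^T|v_t|_\gamma^2\,dt+\sum_i\ell_p(x^i_T)\Big]\ge{}&\sum_i\chi_i+\mathbb E\Big[(\bar s-p)D_T-b\big(\varphi(\bar s)-\varphi(p)\big)\Big]\\&-C\delta\,\mathbb E\sum_i|x^i_T|-C\delta\log|\mathcal M|.\end{aligned} \tag{A.2}$$

Choose $\mathcal M=\{j/(2M):1\le j<2M\}$ with $M=\lceil1/\delta\rceil$. Let $\bar s$ be $\psi(D_T/b)$ rounded to $\mathcal M$ in the direction of $1/2$. Rounding moves the point by at most $\delta$ and does not increase $\varphi$. By (4.2), the bracket on the right of (A.2) is at least $\Psi_b(D_T)-\delta|D_T|$.

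Since $\ell_p(x)\ge|x|/K$, we have $\mathbb E|D_T|\le\mathbb E\sum_i|x^i_T|\le KJ_0(v)$. To finish, add $\mathbb E\int_0^TV_t^2/(2\Lambda)\,dt$ to both sides of (A.2) and apply Proposition 4.1(a). ∎

### A.4. Proof of Proposition 4.3

**Step 1: Steering to a Laplace law.** Fix $i$, $z\in\mathbb R$ and $s\in(0,1)$. Let $\phi_u$ be the density of $\mathcal N(0,\sigma_i^2u)$, and set

$$k(t,x)=\int\nu_{i,s}(y)\,\frac{\phi_{\tau-t}(y-x)}{\phi_\tau(y-z)}\,dy,\qquad0\le t<\tau.$$

We use Föllmer's theorem [11, 14], which applies to any endpoint law of finite entropy relative to $\mathcal N(z,\sigma_i^2\tau)$. Consider the mixture of Brownian bridges on $[0,\tau]$, with volatility $\sigma_i$, from $z$ to an endpoint with density $\nu_{i,s}$. The theorem states that this mixture is the law of a weak solution of

$$dx_t=-r_t\,dt+\sigma_i\,dB^i_t,\qquad r_t=-\sigma_i^2\,\partial_x\log k(t,x_t),\qquad x_0=z, \tag{A.3}$$

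and that

$$\frac1{2\sigma_i^2}\,\mathbb E\int_0^\tau r_t^2\,dt=\int\nu_{i,s}(y)\log\frac{\nu_{i,s}(y)}{\phi_\tau(y-z)}\,dy. \tag{A.4}$$

We check that the solution is strong. Up to a smooth factor that does not depend on $y$, the ratio in the definition of $k$ is

$$\exp\Big(-\frac{t\,(y-z)^2}{2\sigma_i^2\tau(\tau-t)}+\frac{(y-z)(x-z)}{\sigma_i^2(\tau-t)}\Big).$$

The density $\nu_{i,s}$ has exponential tails. So $k$ and its $x$-derivatives are finite and continuous on $(0,\tau)\times\mathbb R$, and also near $(0,z)$. Since the noise is additive, (A.3) is pathwise an ordinary differential equation with a locally Lipschitz right-hand side. Its maximal solution is unique, adapted to $B^i$, and jointly measurable in $(z,s,B^i)$. The weak solution must coincide with it. Hence it extends to time $\tau$ a.s. and has the stated law.

Multiplying (A.4) by $\beta_i$ and using (4.1), we obtain

$$\begin{aligned}\mathbb E\Big[\frac{\gamma_i}2\int_0^\tau r_t^2\,dt+\ell_s(x_\tau)\Big]\le{}&-\beta_i\log\beta_i-\beta_i\varphi(s)+\frac{\beta_i}2\log(2\pi\sigma_i^2\tau)\\&+\frac{\gamma_i}{2\tau}\Big(z^2-2z\beta_im(s)+2\alpha_i(s)^2\Big).\end{aligned} \tag{A.5}$$

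**Step 2: Auxiliary shortfalls.** Let $d\hat x^i_t=-r^i_t\,dt+\sigma_i\,dB^i_t$ with $\hat x^i_0=x^i_0$. On $[0,t_0)$ take

$$r^i_t=\frac{\hat x^i_t}{T-t}=\frac{x^i_0}T+\sigma_i\int_0^t\frac{dB^i_u}{T-u}.$$

The variables $z_i=\hat x^i_{t_0}$ are independent, with $|\mathbb Ez_i|\le C\tau$ and $\operatorname{Var}z_i\le C\tau$. By the Itô isometry,

$$\mathbb E\Big[\int_0^{t_0}(r^i_t)^2dt+\frac{z_i^2}\tau\Big]=\frac{(x^i_0)^2}T+\sigma_i^2\log\frac T\tau. \tag{A.6}$$

On $[t_0,T]$ use (A.3), shifted in time, with the $\mathcal F_{t_0}$-measurable parameters $(z_i,s^\circ)$. The increments of the $B^i$ after $t_0$ are independent of one another and of $\mathcal F_{t_0}$, which proves (a).

By Proposition 4.1(c) and (4.7), $\|D^*_{t_0}\|_{L^2}\le Cn$. Then (4.4) gives $\|\alpha_i(s^\circ)\|_{L^2}\le C\delta$. Put $\hat D=\sum_i\hat x^i$. By (4.1),

$$\mathbb E[\hat D_T\mid\mathcal F_{t_0}]=b\,m(s^\circ)=D^*_{t_0},\qquad\|\hat D_T-D^*_{t_0}\|_{L^2}\le C\sqrt N\,\delta\le Cn\delta^{1/2}. \tag{A.7}$$

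Combining this with (4.7),

$$\mathbb E|D^*_T-\hat D_T|\le Cn\delta^{1/3}. \tag{A.8}$$

**Step 3: The cost of the auxiliary shortfalls.** We sum (A.5) over $i$. There are two error terms. The first is

$$\frac1\tau\sum_i\gamma_i\,\mathbb E\,\alpha_i(s^\circ)^2\le\frac{CN\delta^3}\tau=Cn\delta^{1/3}.$$

For the second, use $m(s^\circ)=D^*_{t_0}/b$, the bound $\gamma_i\beta_i/b\le C\delta/N$, and the independence of the $z_i$:

$$\frac1\tau\,\mathbb E\Big|D^*_{t_0}\sum_i\frac{\gamma_i\beta_i}b\,z_i\Big|\le\frac{Cn\delta}\tau\Big(\tau+\sqrt{\tau/N}\Big)\le Cn\delta^{2/3}.$$

The last inequality holds because $N\tau\ge\delta^{2/3}$. Together with (A.6), these bounds give

$$\mathbb E\Big[\frac12\int_0^T|r_t|_\gamma^2\,dt+\sum_i\ell_{s^\circ}(\hat x^i_T)\Big]\le\sum_i\chi_i-b\,\mathbb E\big[\varphi(s^\circ)-\varphi(p)\big]+Cn\delta^{1/3}.$$

By (A.7), replacing $\ell_{s^\circ}$ by $\ell_p$ adds $\mathbb E[(s^\circ-p)D^*_{t_0}]$. The point $s^\circ$ attains the maximum that defines $\Psi_b(D^*_{t_0})$. Using also (4.7) and the Lipschitz property of $\Psi_b$, we get

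$$\mathbb E\Big[\frac12\int_0^T|r_t|_\gamma^2\,dt+\sum_i\ell_p(\hat x^i_T)\Big]\le\sum_i\chi_i+\mathbb E\Psi_b(D^*_T)+Cn\delta^{1/3}. \tag{A.9}$$

**Step 4: Correcting the aggregate.** Set

$$\tilde v^i=r^i+\omega_i\Big(V^*-\sum_jr^j\Big).$$

Then $\tilde V=V^*$ and $\tilde x^i=\hat x^i+\omega_i(D^*-\hat D)$, so (A.8) gives (b).

In the inner product of $|\cdot|_\gamma$, the vector $\omega$ is orthogonal to every vector with zero sum. Moreover $|\omega|_\gamma^2=1/\sum_j\gamma_j^{-1}\le\rho^2/\Lambda$. Hence

$$|\tilde v|_\gamma^2=\Big|r-\omega\sum_jr^j\Big|_\gamma^2+(V^*)^2|\omega|_\gamma^2\le|r|_\gamma^2+\rho^2\frac{(V^*)^2}\Lambda.$$

By (A.9), part (b), Proposition 4.1(a) and $\Psi_b\ge0$,

$$J_0(\tilde v)\le(1+\rho^2)\,U(0,0)+\sum_i\chi_i+Cn\delta^{1/3}.$$

Finally, (4.6) gives $\rho^2U(0,0)\le Cn\delta\log(1/\delta)$, and (c) follows. ∎

### A.5. Proof of Proposition 4.4

Let $\tilde v$ be the control of Proposition 4.3, and let $(\tilde a,\tilde\Gamma)$ be the allocation that Proposition 3.3 associates with it. The equilibrium minimizes $J$, so by (4.6),

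$$J_0(v)\le(1+\rho)^4J_0(\tilde v)\le Cn\log(1/\delta).$$

Propositions 4.2 and 4.3 now give $J_0(\tilde v)-J_0(v)\le Cn\delta^{1/3}$. Since $\rho\le C\sqrt\delta$,

$$J(\tilde a,\tilde\Gamma)-J(a,\Gamma)\le(1+\rho)^2J_0(\tilde v)-(1+\rho)^{-2}J_0(v)\le Cn\delta^{1/3}.$$

Let $\Delta_i=|Y^i_T-\mathbf 1_{\hat x^i_T>0}|$, so that $\ell_{Y^i_T}(\hat x^i_T)=|\hat x^i_T|\,\Delta_i$. The functions $\ell_s$ are $1$-Lipschitz, so Propositions 3.2 and 4.3(b) yield

$$\mathbb E\sum_i|\hat x^i_T|\,\Delta_i\le Cn\delta^{1/3}. \tag{A.10}$$

Put $u=\delta^{1/6}$. We claim that

$$Q:=\mathbb E\min\Big\{1,\frac{un}{b+|D^*_{t_0}|}\Big\}\le Cu\log(1/u). \tag{A.11}$$

If $b>1$, then $n\le Cb$ and so $Q\le Cu$. If $b\le1$, then $n\le C$ and the density of $D^*_{t_0}$ is bounded by Proposition 4.1(c). In that case $Q\le Cu+C\int_0^1\min\{1,u/y\}\,dy$. This proves (A.11).

Given $\mathcal F_{t_0}$, the density of $\hat x^i_T$ is at most $1/\alpha_i(s^\circ)$. By (4.4), $\mathbb P(|\hat x^i_T|\le u\delta)\le CQ$. Since

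$$\Delta_i\le\mathbf 1_{|\hat x^i_T|\le u\delta}+\frac{|\hat x^i_T|\,\Delta_i}{u\delta},$$

estimates (A.10) and (A.11) give

$$\frac1N\sum_i\mathbb E\Delta_i\le CQ+\frac{C\delta^{1/3}}u\le Cu\log(1/u). \tag{A.12}$$

Given $\mathcal F_{t_0}$, the indicators $\mathbf 1_{\hat x^i_T>0}$ are independent with mean $s^\circ$. Therefore

$$\mathbb E\Big|\sum_iw_i\mathbf 1_{\hat x^i_T>0}-s^\circ\Big|\le\sqrt{A/N}\le A\sqrt\delta. \tag{A.13}$$

Finally, by (4.5), (4.7) and Markov's inequality,

$$\mathbb E|s^\circ-S^*_T|\le\mathbb P\big(|D^*_T-D^*_{t_0}|>un\big)+2Q\le Cu\log(1/u). \tag{A.14}$$

The proposition follows by adding $A$ times (A.12) to (A.13) and (A.14). ∎

### A.6. Proof of Proposition 5.4

The function $e^{-U(t,\cdot)/\kappa}$ is the convolution of a log-concave function with a Gaussian density of variance $\bar\sigma^2(T-t)$, so it is log-concave. Divided by that Gaussian density, it is a Laplace transform and hence log-convex. These two facts give

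$$0\le\partial_D^2U(t,D)\le\frac\kappa{\bar\sigma^2(T-t)}=\frac1{\Lambda(T-t)}.$$

Since $dS^*_t=\bar\sigma\,\partial_D^2U(t,D^*_t)\,dB_t$, it follows that $\mathbb E(S^*_t-S^*_0)^2\le t_*/(T-t)$. Also $\mathbb ED^*_T=-\Lambda T(S^*_0-p)$, so $|S^*_0-p|\le C\delta$ by Proposition 4.1(c). Doob's $L^2$ inequality and Theorem 4.5 now give the first claim.

For the second claim, Theorem 4.5 lets us replace $S$ by $S^*$. Because $\bar\sigma^2t_*=\kappa^2$,

$$S^*_{T-ut_*}=F_{\theta,p}\big(u,D^*_{T-ut_*}/\kappa\big),\qquad F_{\theta,p}(u,z)=\frac{\mathbb E\big[\psi\big((z+W_u)/\theta\big)\,e^{-\Psi_\theta(z+W_u)}\big]}{\mathbb E\big[e^{-\Psi_\theta(z+W_u)}\big]}.$$

The function $F$ is jointly continuous in $(\theta,p,u,z)$. By Bayes' formula, $F_{\theta,p}(u,z)=\mathbb E[\psi(Z/\theta)\mid Z+W_u=z]$.

By Proposition 4.1(b), $D^*$ is a Brownian bridge conditionally on its endpoint. With $\varepsilon=t_*/T$ and $Z^*$ as in the proof of Theorem 5.2, the process $(D^*_{T-ut_*}/\kappa)_{0\le u\le1/\varepsilon}$ therefore has the law of

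$$(1-\varepsilon u)Z^*+W_u-\varepsilon u\,W_{1/\varepsilon},$$

where $W$ is independent of $Z^*$. Along the sequence, $\varepsilon\to0$. By (5.1) and dominated convergence, $Z^*$ converges in law to the variable $Z$ with parameters $(\theta_\infty,p_\infty)$. The displayed process thus converges in law to $Z+W$, locally uniformly in $u$. The continuity of $F$ completes the proof. ∎
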